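\documentclass[fleqn,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\Area}{Area}

\title{Tight Margin-Based Bounds on the Area Under the Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that data is labeled, with margin $\theta$, by a weighted vote over a hypothesis set of VC-dimension $d$. The optimal error from $m$ samples is $\Theta(d/(\theta^2m))$, by a lower bound of Gr{\o}nlund, Kamma, Larsen, Mathiasen and Nelson (2019) and an algorithm of Larsen and Ritzert (2022). The lower bound uses a different distribution for each $m$. We ask whether one distribution can be this hard at all sample sizes, as happens in ordinary PAC learning. For small margins it cannot. We show that the optimal error, summed over the first $M$ sample sizes, is $\Theta(d\theta^{-2}\log_{1/\theta}(M/d))$. For large $M$ this is smaller than the sum of the individual lower bounds by a factor $\ln(1/\theta)$. If the learner knows the distribution of the unlabeled points, the optimal sum drops to $\Theta(d\theta^{-2}+d\theta^{-1}\ln(M/d))$. On every distribution, its error is then $O(d/(\theta m))$ at most scales of $m$, which is linear rather than quadratic in $1/\theta$. The upper bounds hold for every hypothesis set, and the lower bounds hold whenever $d=\Omega(\ln(1/\theta))$.
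\end{abstract}

\section{Introduction}
A boosting algorithm such as AdaBoost~\cite{FS97} predicts by a weighted vote of simple hypotheses. Given a \emph{hypothesis set} $\Hs$ of functions $\Xs\to\{-1,1\}$, a \emph{voting classifier} is a finite convex combination $f=\sum_h\alpha_hh$ of members of $\Hs$, and $C(\Hs)$ is the set of all such combinations. The \emph{margin} of $f$ on a labeled point $(x,y)$ is $yf(x)$. Since the work of Schapire, Freund, Bartlett and Lee~\cite{SFBL98}, the generalization of boosting has been studied through margins. We call a distribution $\D$ over $\Xs\times\{-1,1\}$ \emph{$\theta$-realizable} if some $f\in C(\Hs)$ has $yf(x)\ge\theta$ with probability $1$. For a learning algorithm $\A$, let $\er_m(\A,\D)$ be the expected out-of-sample error of the classifier that it produces from $m$ i.i.d.\ samples.

Gr{\o}nlund, Kamma, Larsen, Mathiasen and Nelson~\cite{GKLMN19} showed what margins cannot guarantee. The noise-free case of their first theorem gives, for small $\theta$ and every $d=\Omega(\ln(1/\theta))$, a hypothesis set of VC-dimension at most $d$ with the following property. For every algorithm $\A$ and every $m=\Omega(d/\theta^2)$, some $\theta$-realizable $\D$ has
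\begin{equation}\label{eq:minimax}
\er_m(\A,\D)=\Omega\left(\frac{d}{\theta^2m}\right).
\end{equation}
Larsen and Ritzert~\cite{LR22} gave an algorithm that matches~\eqref{eq:minimax} for every hypothesis set of VC-dimension $d$.

The distribution in~\eqref{eq:minimax} is chosen after $m$. It has $\Theta(d/\theta^2)$ points of probability $\Theta(1/m)$ each, and it becomes easy once the sample is somewhat larger than $m$. A learner who keeps collecting data faces one distribution at many sample sizes. \emph{Can a single distribution force~\eqref{eq:minimax} at all of them?} A standard way to quantify such a question is by the area under the learning curve,
\[
\Area_M(\A,\D):=\sum_{m=0}^{M-1}\er_m(\A,\D).
\]
This is also the expected number of mistakes that $\A$ makes on a stream of $M$ i.i.d.\ examples when it predicts each label from the earlier examples. Summing the optimal guarantees over $m$ gives, for $M\ge d/\theta^2$,
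\begin{equation}\label{eq:sum}
\Area_M(\A,\D)=O\left(\frac{d}{\theta^2}\ln\frac{e\theta^2M}{d}\right).
\end{equation}
For finite $\Hs$, the Winnow algorithm~\cite{Lit88} bounds the area by $O(\theta^{-2}\ln|\Hs|)$. In terms of the VC-dimension, however, \eqref{eq:sum} is the best general bound that we know of, and there is good reason to expect it to be tight. In ordinary PAC learning, where the target belongs to $\Hs$, the corresponding sum is $d\ln(eM/d)$. That sum is forced by a single distribution, even if the learner knows the marginal on $\Xs$~\cite{HLW94,AL98}.

\subsection{Our Results}
We show that \eqref{eq:sum} is not tight, and we determine the optimal area up to constant factors, both with and without knowledge of the marginal. Throughout, $\Hs$ has VC-dimension at most $d$, where $d\ge1$, and all hidden constants are universal. We take $\Xs$ to be countable so that no question of measurability arises.

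\begin{theorem}\label{th:unknown}
For every $\Hs$ and every $\theta\in(0,1/2]$ there is a learning algorithm $\A$ such that for every $\theta$-realizable $\D$ and every $M\ge d/\theta^2$,
\[
\Area_M(\A,\D)=O\left(\frac{d}{\theta^2}\cdot\frac{\ln(M/d)}{\ln(1/\theta)}\right).
\]
\end{theorem}

The bound~\eqref{eq:sum} pays $d/\theta^2$ each time the sample size doubles. Theorem~\ref{th:unknown} pays this amount only each time the sample size grows by a factor $1/\theta$. To relate it to our question, fix a constant $c>0$ and call $m$ \emph{hard} if $\er_m(\A,\D)\ge cd/(\theta^2m)$. Measure a set $I$ of sample sizes by its upper logarithmic density $\limsup_{M}\frac1{\ln M}\sum_{m\in I,\,m<M}1/m$, which gives all doublings the same weight. Then on every $\theta$-realizable distribution, the hard sample sizes have density $O(1/\ln(1/\theta))$.

For a given $m$, the distributions behind~\eqref{eq:minimax} all have the same marginal on $\Xs$. Knowing the marginal is therefore useless in the worst case at any single sample size. Across sample sizes it helps a great deal.

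\begin{theorem}\label{th:known}
For every $\Hs$, every $\theta\in(0,1/2]$ and every distribution $\nu$ over $\Xs$ there is a learning algorithm $\A$, which outputs voting classifiers, such that for every $\theta$-realizable $\D$ with marginal $\nu$ and every $M\ge d/\theta^2$,
\[
\Area_M(\A,\D)=O\left(\frac{d}{\theta^2}+\frac{d}{\theta}\ln\frac Md\right).
\]
\end{theorem}

Here the term $d/\theta^2$ no longer grows with $M$. The hard sample sizes have density $O(\theta)$, and by Markov's inequality the error is $O(d/(\theta m))$ for all $m$ outside a set of density $1/100$. Our next theorem shows that neither bound can be improved.

\begin{theorem}\label{th:lower}
There is a constant $C$ such that the following holds for every $\theta\in(0,1/100]$ and every integer $d\ge C\ln(1/\theta)$.
\begin{enumerate}
\item There is a hypothesis set of VC-dimension at most $d$ such that for every (randomized) algorithm $\A$ and every $M\ge d/\theta^2$, some $\theta$-realizable $\D$ has
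$\Area_M(\A,\D)=\Omega\big(\frac{d}{\theta^2}\cdot\frac{\ln(M/d)}{\ln(1/\theta)}\big)$.
\item There are a hypothesis set of VC-dimension at most $d$ and a distribution $\nu$ such that for every (randomized) algorithm $\A$ and every $M\ge d/\theta^2$, some $\theta$-realizable $\D$ with marginal $\nu$ has
$\Area_M(\A,\D)=\Omega\big(\frac{d}{\theta^2}+\frac d\theta\ln\frac Md\big)$.
\end{enumerate}
\end{theorem}

The condition on $d$ is the same as in~\eqref{eq:minimax}. Some such condition is necessary, since for fixed $d$ and $\theta\to0$ the optimal error is polynomially smaller than~\eqref{eq:minimax}~\cite{AGHM21,CLZ26}.

The proof of Theorem~\ref{th:known} also gives a mistake bound that needs no distribution. Call a labeled sequence \emph{$\theta$-realizable} if some $f\in C(\Hs)$ has margin at least $\theta$ on all its terms.

\begin{theorem}\label{th:pool}
For every $\Hs$, every $\theta\in(0,1/2]$ and every set $P$ of $u$ points, there is a deterministic online learner that makes $O\big(\frac{d}{\theta^2}+\frac d\theta\ln(1+\frac ud)\big)$ mistakes on every $\theta$-realizable sequence of points from $P$.
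\end{theorem}

For comparison, running Winnow over the restrictions of $\Hs$ to $P$ gives $O(\frac d{\theta^2}\ln(1+\frac ud))$ mistakes. All our upper bounds are information-theoretic. The algorithms know $\Hs$ and $\theta$ and are not efficient, and the output in Theorem~\ref{th:unknown} need not be a voting classifier.

\subsection{Related Work}
The uniform margin bounds that motivated~\cite{GKLMN19} have since been sharpened in~\cite{GKL20,HL25,LS25,Hog26}. Alon, Gonen, Hazan and Moran~\cite{AGHM21} introduced the $\gamma$-VC dimension. They also showed that complex aggregation rules can make the number of boosting \emph{rounds} linear in the inverse margin. Da Cunha, Larsen and Zou~\cite{CLZ26} proved that this dimension characterizes weak-to-strong learning and is $\Theta(d/\theta^2)$ in the worst case. Ghai and Singh~\cite{GS25} use unlabeled data in agnostic boosting. These works all consider one sample size at a time.

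Learning curves on a fixed distribution were studied by Haussler, Littlestone and Warmuth~\cite{HLW94}, Antos and Lugosi~\cite{AL98}, and Bousquet et al.~\cite{BHMHY21,BHMST23}. From the last two papers we take trees whose nodes hold several points, their use together with the one-inclusion predictor, and hard distributions supported on a random branch. Online learning with points known in advance is studied in~\cite{BKM97,HMS23}. We also use chaining along trees~\cite{RST15} and the method of random playout~\cite{CS11,RSS12}.

\section{Proof Overview}\label{sec:overview}
Write $s:=d/\theta^2$. Both upper bounds come from limiting the depth of mistake trees in the sense of Littlestone~\cite{Lit88}. A \emph{tree} of depth $L$ assigns to each $y\in\{-1,1\}^L$ points $x_1,\dots,x_L$, where $x_t$ depends only on $y_1,\dots,y_{t-1}$. The sequences $(x_1,y_1),\dots,(x_L,y_L)$ are its \emph{branches}, and the tree is $\theta$-realizable if all its branches are. In that case we fix, for each $y$, a voting classifier $f_y$ with margins at least $\theta$ on the branch. To \emph{draw $(y,h)$ from the tree} means to draw $y$ uniformly and then draw $h\in\Hs$ according to the weights of $f_y$.

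\paragraph{Hints About a Branch.}
The hypothesis $h$ has expected correlation at least $\theta L$ with the random labels. The best of $e^D$ fixed functions has expected correlation $O(\sqrt{DL})$, so each bit needed to describe $h$ can add about $1/\theta^2$ to the depth. On $u$ points this gives the usual bound $d\theta^{-2}\ln u$.

Information about the \emph{branch} is much cheaper. If we reveal a small constant times $L$ bits about it, the labels remain unpredictable. Since the margin condition holds at every single point, $h$ stays correlated with their unpredictable part. Each bit of such a hint therefore costs only $O(1)$ in depth. We use the hint to name $O(d/\theta)$ random points of the branch. The values of $h$ on these points determine it on all but a small multiple of $\theta L$ points of the branch, and describing those values takes a number of bits independent of $u$. The following lemma makes this precise. It approximates $h$ at several accuracies in order to avoid losing a factor $\ln(1/\theta)$.

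\begin{lemma}\label{l:hint}
There is a constant $C_0$ with the following property. Let $\theta\in(0,1/2]$ and $J=\lceil\lg(16/\theta)\rceil$, and draw $(y,h)$ from a $\theta$-realizable tree of depth $L$. Let $W$ be a random variable that takes at most $e^{L/4}$ values and is independent of $h$ given $y$. Suppose that for some $D\ge1$ and every $j\in[J]$ there is a random function $g_j:\Xs\to\{-1,1\}$ such that
\begin{enumerate}
\item for each value of $W$, there are at most $e^{Dj}$ possibilities for $g_j$; and
\item $\E\,|\{t\in[L]:g_j(x_t)\ne h(x_t)\}|\le2^{-j}L$.
\end{enumerate}
Then $L\le C_0D/\theta^2$.
\end{lemma}

Theorem~\ref{th:pool} follows directly. For Theorem~\ref{th:known}, the learner replaces the unknown future points by fresh draws from $\nu$.

\paragraph{Past Mistakes as a Preview.}
Without $\nu$ there is no known set from which to name points, so the learner makes one. From $m$ samples it trains a classifier $g$ with expected error $O(s/m)$, and it collects a set $A$ of points on which $g$ errs. Let $K$ be a small power of $1/\theta$. Then $A$ is representative of the points on which $g$ will err until time $Km$, and subsets of $A$ can serve as hints.

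The set $A$ says nothing about the points on which $g$ is right. However, if several points of a tree are fixed before their labels are drawn, then $g$ errs on a random half of them. An approximation of $h$ on that half extends to the other half. This bounds the depth of trees with few rounds of adaptivity by $O(s)$. Since i.i.d.\ examples are exchangeable, one round per doubling of the sample is enough for the learner. It thus makes $O(s)$ mistakes in total over about $\lg K$ doublings.

\paragraph{Lower Bounds.}
We place a copy of the hard instance of~\cite{GKLMN19} at every node of an infinite tree, and let the labels at a node select the next node. A point deep in the tree then reveals all labels above it. This keeps the VC-dimension small, but it forces the probabilities of consecutive levels to differ by a power of $1/\theta$. The resulting loss is the factor $\ln(1/\theta)$ that Theorem~\ref{th:unknown} gains.

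\section{Upper Bounds on the Area}
In this section we derive Theorems~\ref{th:unknown}, \ref{th:known} and~\ref{th:pool} from Lemma~\ref{l:hint}, which is proved in Section~\ref{sec:hint}. We describe each learner by its predictions on a stream of examples. The parameter $J$ is always as in Lemma~\ref{l:hint}, so that $16/\theta\le2^J\le32/\theta$. We write $V\circ Z$ for the concatenation of two sequences.

Let $\R$ be the set of indicator functions of the sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in\Hs$, and let $C(\R)$ be its convex hull. We use the following standard results.
\begin{itemize}
\item \emph{Sauer's lemma} (see~\cite{Ver18}). On at most $n$ points, where $n\ge d$, the set $\Hs$ has at most $(en/d)^d$ restrictions. Hence $\R$ has at most $(en/d)^{2d}$ restrictions, and its VC-dimension is $O(d)$.
\item \emph{Rademacher bounds} (see~\cite{Ver18}). On $n$ points, $C(\Hs)$ and $C(\R)$ have Rademacher complexity $O(\sqrt{d/n})$.
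\item \emph{$\varepsilon$-nets}~\cite{HW87}. For every distribution $\mu$ on a finite set $A$ and every $\varepsilon\in(0,1/2]$ there is a subset of $A$ of size $O(\frac d\varepsilon\ln\frac1\varepsilon)$ such that any two hypotheses that agree on it disagree with $\mu$-probability at most $\varepsilon$.
\item \emph{Weighted Majority}~\cite{LW94}. Given $n$ experts, the best of which makes $k$ mistakes, this algorithm makes $O(k+\ln n)$ mistakes.
\end{itemize}

We also need the one-inclusion predictor. Call a family $\F$ of finite labeled sequences \emph{closed} if it is preserved under reordering and deleting terms, and no member gives two different labels to the same point. It \emph{shatters} $x_1,\dots,x_k$ if it contains all $2^k$ labelings of these points.

\begin{lemma}[\cite{HLW94}; see also \cite{AHHM21}]\label{l:oig}
If a closed family $\F$ shatters at most $k$ points, then there is a prediction rule, independent of the order of its training examples, with the following property. For every $Z\in\F$, at most $k$ terms of $Z$ are mispredicted when the rule is trained on the other terms.
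\end{lemma}

The rule orients the one-inclusion graph of those labelings of the training and test points that belong to $\F$. These labelings form a class of VC-dimension at most $k$. By the lemma, if a member of $\F$ is presented in uniformly random order, the rule errs on the $n$th term with probability at most $k/n$.

The $\theta$-realizable sequences form a closed family. It shatters $O(s)$ points, because $C(\Hs)$ has Rademacher complexity at least $\theta$ on any shattered set.

\subsection{Learning with a Known Marginal}
\begin{lemma}\label{l:depth}
A $\theta$-realizable tree whose points come from a set of size $u$ has depth $O\big(s+\frac d\theta\ln(1+\frac ud)\big)$.
\end{lemma}

We first deduce two of the theorems. For a labeled sequence $V$ and a finite set $P$, let $\Lambda(V,P)$ be the largest depth of a tree with points from $P$ such that $V\circ Z$ is $\theta$-realizable for every branch $Z$. Set $\Lambda(V,P)=-1$ if $V$ is not $\theta$-realizable. For a point $x$, write $\Lambda_\pm=\Lambda(V\circ(x,\pm1),P)$. Then
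\begin{equation}\label{eq:soa}
\Lambda(V,P\cup\{x\})\ge\max(\Lambda_+,\Lambda_-),\qquad
\Lambda(V,P\cup\{x\})\ge1+\min(\Lambda_+,\Lambda_-)\quad\text{if }\Lambda_+,\Lambda_-\ge0 .
\end{equation}
For the second inequality, place $x$ at the root and attach the two trees, cut to equal depth.

\begin{proof}[Proof of Theorem~\ref{th:pool}]
We use Littlestone's rule~\cite{Lit88}. Given the history $V$ and a point $x\in P$, predict a label $y$ that maximizes $\Lambda(V\circ(x,y),P)$. By~\eqref{eq:soa}, the value $\Lambda(V,P)$ never increases, and it drops by at least $1$ at every mistake. It stays non-negative, and Lemma~\ref{l:depth} bounds its initial value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:known}]
Suppose first that $M$ is known. Let $V_t$ consist of the first $t$ examples. Let $P_t$ be the set formed by $M-t$ fresh independent draws from $\nu$, and put $\Phi_t(V)=\E_{P_t}\Lambda(V,P_t)$. On the $t$th point $x_t$, the learner predicts a label $y$ that maximizes $\Phi_t(V_{t-1}\circ(x_t,y))$. We claim that
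\begin{equation}\label{eq:playout}
\Phi_t(V_t)+\tfrac12\cdot\mathbf 1[\text{mistake at time }t]\le\E_{P_t}\Lambda(V_{t-1},P_t\cup\{x_t\}).
\end{equation}
If there is no mistake, this follows from the first part of~\eqref{eq:soa}. If there is a mistake, the wrong label has potential at least $\Phi_t(V_t)\ge0$, so both labels extend $V_{t-1}$ to a $\theta$-realizable sequence. Averaging the two parts of~\eqref{eq:soa} gives $\Lambda(V_{t-1},P_t\cup\{x_t\})\ge(\Lambda_++\Lambda_-+1)/2$ for every $P_t$. Taking expectations over $P_t$ proves~\eqref{eq:playout}, since the true label has the smaller potential.

The point $x_t$ is drawn from $\nu$ independently of $V_{t-1}$, so the right-hand side of~\eqref{eq:playout} has conditional expectation $\Phi_{t-1}(V_{t-1})$. Summing over $t$ bounds the expected number of mistakes by $2\Phi_0(\emptyset)$, which is $O(s+\frac d\theta\ln(1+\frac Md))$ by Lemma~\ref{l:depth}.

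To remove the knowledge of $M$, let $M_i=\lceil d\exp(2^i/\theta)\rceil$ for $i\ge0$. At time $t$, follow the learner whose horizon is the smallest $M_i\ge t$. The $i$th learner makes $O(2^is)$ mistakes in expectation. Up to time $M$ we use only $i=0$ and indices with $2^{i-1}<\theta\ln(M/d)$. The total is thus $O(s+\theta s\ln(M/d))$, as required.

Finally, let $g$ be the classifier that this learner uses after $m$ examples, and let $p$ be its error. Output an $f\in C(\Hs)$ for which $\Pr_{x\sim\nu}[g(x)f(x)<\theta]$ is within $2^{-m}$ of its infimum over $C(\Hs)$. The voting classifier that realizes $\D$ shows that this infimum is at most $p$. Hence $\Pr_{\D}[yf(x)<\theta]\le2p+2^{-m}$, and the bound on the area is preserved.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:depth}]
Let the depth be $L\ge1$ and draw $(y,h)$ from the tree. For $j\in[J]$, let $A_j$ be a multiset of $n_j=2^jd$ points, drawn uniformly and independently from $x_1,\dots,x_L$ and independently of $h$. Put $W=(A_1,\dots,A_J)$.

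Let $g_j$ be the predictor of Lemma~\ref{l:oig} for the sequences consistent with a member of $\Hs$, trained on $A_j$ labeled by $h$. Given $y$ and $h$, it disagrees with $h$ on a uniform point of the branch with probability at most $d/(n_j+1)\le2^{-j}$. Given $W$, Sauer's lemma leaves at most $(e2^j)^d\le e^{2dj}$ possibilities for $g_j$.

There are at most $\binom{u+n_j}{n_j}\le(e+eu/d)^{n_j}$ possibilities for $A_j$, and $\sum_jn_j\le64d/\theta$. So either $L<256\frac d\theta\ln(e+eu/d)$, or $W$ takes at most $e^{L/4}$ values. In the second case Lemma~\ref{l:hint} gives $L\le2C_0s$.
\end{proof}

\subsection{Learning with an Unknown Marginal}
We now prove Theorem~\ref{th:unknown}. The proof uses a large constant $C_1$ and a small constant $\theta_0$, chosen in this order. For $\theta\le\theta_0$ let
\[
B=\lfloor\tfrac1{10}\lg(1/\theta)\rfloor,\qquad K=2^B,\qquad a=\lceil s/K^2\rceil,\qquad L=\lceil C_1s\rceil .
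\]
Then $K=\Theta(\theta^{-1/10})$ and $K^5\le\theta^{-1/2}$, and we may assume $B\ge3$.

\begin{lemma}\label{l:window}
Let $\theta\le\theta_0$. For every integer $m\ge s$ there is a learner that, on an i.i.d.\ stream from any $\theta$-realizable distribution, makes $O(s)$ mistakes in expectation on examples $4m+1,\dots,Km$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:unknown}]
Let $\theta\le\theta_0$. Predict arbitrarily on the first $4\lceil s\rceil$ examples, and then apply Lemma~\ref{l:window} with $m=\lceil s\rceil(K/4)^i$ for $i=0,1,2,\dots$. The resulting windows are consecutive, and $O(1+\ln(M/s)/\ln(1/\theta))$ of them cover the stream up to time $M$. Since $\ln(M/d)=\ln(M/s)+2\ln(1/\theta)$, the theorem follows. For $\theta>\theta_0$, use the learner for $\theta_0$. Its area is $O(d\ln(M/d))$ for all $M\ge4d$, which suffices.
\end{proof}

It remains to prove Lemma~\ref{l:window}. The learner first trains the predictor of Lemma~\ref{l:oig} for $\theta$-realizable sequences on examples $1,\dots,m$. Call the resulting classifier $g$ and its error $p$, so that $\E p=O(s/m)$. Let $A$ be the set formed by the first $a$ points among examples $m+1,\dots,2m$ on which $g$ errs. If there are fewer than $a$ such examples, let $A$ consist of one arbitrary point.

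For a labeled sequence $Z$, let $Z^-$ be the sequence of its points on which $g$ errs. Call $Z$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $Z$ is $\theta$-realizable;
\item[(A2)] any two hypotheses that agree on $A$ disagree on at most $\theta s$ terms of $Z^-$; and
\item[(A3)] every $F\in C(\R)$ satisfies $\sum_{x\in Z^-}\big(F(x)-\max_AF\big)_+\le\sqrt\theta\,s$.
\end{enumerate}
Here $(z)_+=\max(z,0)$ and $\max_AF=\max_{x\in A}F(x)$. The admissible sequences form a closed family, which the learner knows at time $2m$. Let $\mathcal E$ be the event that examples $2m+1,\dots,Km$ form an admissible sequence. We first show that $\mathcal E$ is likely unless $g$ is already good enough for the whole window.

\begin{claim}\label{c:admissible}
The probability that $p\ge s/(Km)$ and $\mathcal E$ fails is $O(1/K)$.
\end{claim}
\begin{proof}
Markov's inequality gives $\Pr[p>Ks/m]=O(1/K)$. So fix $g$ with $s/(Km)\le p\le Ks/m$. Continue the stream forever, and let $z_1,z_2,\dots$ be the points after time $m$ on which $g$ errs. They are i.i.d. Put $N=\lceil K^3s\rceil$.

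The number of these points that arrive by time $2m$ is binomial with mean at least $s/K\ge2a$. By Chebyshev's inequality it is below $a$ with probability at most $4K/s=O(1/K)$. The number that arrive by time $Km$ has mean at most $K^2s$, so it exceeds $N$ with probability at most $1/K$. Since (A1) holds almost surely, it suffices to check (A2) and (A3) with $A=\{z_1,\dots,z_a\}$ and with $z_1,\dots,z_N$ in place of $Z^-$.

For (A2), condition on $z_1,\dots,z_N$ up to their order. Then $A$ is formed by $a$ of the $N$ terms, chosen uniformly at random, and $a/N\ge1/(2K^5)\ge\sqrt\theta/2$. A fixed set of more than $\theta s$ terms is missed with probability at most $\exp(-\theta sa/N)\le\exp(-d/(2\sqrt\theta))$. The class $\R$ defines at most $(eN/d)^{2d}=\exp(O(d\ln(1/\theta)))$ such sets. For small $\theta_0$, a union bound shows that (A2) fails with probability at most $\theta$.

For (A3), consider the functions $(F-c)_+$ with $F\in C(\R)$ and $c\in[0,1]$. By the contraction inequality, their Rademacher complexity on $n$ points is $O(\sqrt{d/n})$. By symmetrization, the largest difference between the averages of such a function over $z_1,\dots,z_N$ and over $z_1,\dots,z_a$ has expectation $O(\sqrt{d/a})=O(K\theta)$. When $c=\max_AF$, the second average is $0$. Therefore
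\[
\E\sup_{F\in C(\R)}\sum_{i=1}^N\big(F(z_i)-\max\nolimits_AF\big)_+=O(NK\theta)=O(K^4\theta s).
\]
By Markov's inequality, (A3) fails with probability $O(K^4\sqrt\theta)=O(1/K)$.
\end{proof}

Next we limit the adaptivity of a tree. Only the tree of depth $0$ has $0$ \emph{rounds}. For $r\ge1$, a tree has at most $r$ rounds if, for some $k\ge0$, its first $k$ points do not depend on the labels, and the subtree below each labeling of these points has at most $r-1$ rounds. Cutting a tree to a smaller depth does not increase its number of rounds.

\begin{claim}\label{c:rounds}
A tree with at most $B$ rounds, all of whose branches are admissible, has depth less than $L$.
\end{claim}
\begin{proof}
Otherwise there is such a tree of depth exactly $L$. Draw $(y,h)$ from it and let $Z$ be the branch of $y$. We construct a hint and approximations for Lemma~\ref{l:hint}.

\emph{The hint.} Since $Z^-$ has at most $L$ terms and $L\ge s$, condition (A3) gives
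\[
\frac1L\sum_{x\in Z^-}F(x)\le\max\nolimits_AF+\sqrt\theta\qquad\text{for all }F\in C(\R).
\]
Only finitely many points are involved. By the minimax theorem there is thus a distribution $\mu$ on $A$, depending on $y$, such that
\begin{equation}\label{eq:dominate}
\frac1L\sum_{x\in Z^-}R(x)\le\E_{x\sim\mu}R(x)+\sqrt\theta\qquad\text{for all }R\in\R .
\end{equation}
Let $j\in[J]$. If $2^{-j}\ge16\sqrt\theta$, let $A_j\subseteq A$ be a $(2^{-j}/16)$-net for $\mu$ of size $O(dj2^j)$. Otherwise let $A_j=A$. In both cases,
\begin{equation}\label{eq:half}
\text{two hypotheses that agree on $A_j$ disagree on at most $2^{-j}L/8$ terms of $Z^-$.}
\end{equation}
In the first case this follows from~\eqref{eq:dominate}. In the second it follows from (A2), because $\theta s\le2^{-J}L/8$ when $C_1\ge256$. The hint $W=(A_1,\dots,A_J)$ is a function of $y$. It takes at most $2^{aJ}$ values, which is at most $e^{L/4}$ for small $\theta_0$.

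\emph{The approximations.} For every subset of $A$ and every restriction of $\Hs$ to it, fix one hypothesis with that restriction. Let $g_j$ be the hypothesis fixed for the restriction of $h$ to $A_j$. We have $|A_j|\le2^{O(j)}d$ in both cases above, since in the second case $|A|\le2d/\theta^2$ and $1/\theta<2^{2j+8}$. By Sauer's lemma, the first condition of Lemma~\ref{l:hint} holds with $D=C_2d$, where the constant $C_2$ does not depend on $C_1$ or $\theta_0$.

\emph{From $Z^-$ to the whole branch.} Let $I_t=\mathbf 1[y_t\ne g(x_t)]$. Consider one round and condition on the labels of the earlier rounds. The positions and points of the round are then fixed, and its variables $I_t$ are independent fair bits. Since $e^{1/2}+e^{-3/2}<2$, every fixed $R\in\R$ satisfies
\[
\E\exp\Big(\tfrac12\sum_{t\text{ in the round}}R(x_t)(1-4I_t)\Big)\le1 .
\]
There are at most $(eL/d)^{2d}$ restrictions of $\R$ to the round. By Jensen's inequality, the maximum over $R$ of the sum in this display has expectation at most $4d\ln(eL/d)$. Let $T$ be the sum of these maxima over all rounds. For small $\theta_0$ we get
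\[
\E T\le4Bd\ln(eL/d)\le d/\theta=\theta s,
\qquad\text{and}\qquad
\sum_{t=1}^LR(x_t)\le4\sum_{x\in Z^-}R(x)+T\quad\text{for all }R\in\R .
\]
Apply this to the indicator of $\{x:g_j(x)\ne h(x)\}$ and use~\eqref{eq:half}. The expected number of disagreements between $g_j$ and $h$ on the branch is at most $2^{-j}L/2+\theta s\le2^{-j}L$.

Lemma~\ref{l:hint} now gives $L\le C_0C_2s$, which is false once $C_1>C_0C_2$.
\end{proof}

We turn this bound into a potential. For an admissible $V$ and $0\le r\le B$, let $\Psi_r(V)$ be the largest depth of a tree with at most $r$ rounds such that $V\circ Z$ is admissible for every branch $Z$. Claim~\ref{c:rounds} gives $0\le\Psi_r(V)<L$. If $V$ is not admissible, set $\Psi_r(V)=-\infty$. The value $\Psi_r(V)$ does not depend on the order of $V$. It cannot increase when $V$ is extended or when $r$ is decreased.

\begin{claim}\label{c:drop}
Let $V$ be admissible, let $1\le r\le B$, and let $k\ge0$ be an integer. The family
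\[
\F(V,r,k):=\{Z:\Psi_{r-1}(V\circ Z)\ge\Psi_r(V)-k\}
\]
is closed and shatters at most $k$ points.
\end{claim}
\begin{proof}
The family is closed by the properties just listed. Suppose that it shatters $k+1$ points. Use them as a first round, and below each labeling attach the tree given by $\Psi_{r-1}$, cut to depth $\max\{0,\Psi_r(V)-k\}$. The resulting tree has at most $r$ rounds and depth greater than $\Psi_r(V)$, and each of its branches extends $V$ to an admissible sequence. This contradicts the definition of $\Psi_r(V)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:window}]
For $1\le i\le B$, let $V_i$ consist of examples $2m+1,\dots,2^im$. Thus $V_1$ is empty, and $\mathcal E$ is the event that $V_B$ is admissible. For $2\le i\le B-1$, let \emph{batch $i$} consist of examples $2^im+1,\dots,2^{i+1}m$, and let $Z_i$ consist of examples $2^{i-1}m+1,\dots,2^{i+1}m$. The batches partition the window, batch $i$ is the last two thirds of $Z_i$, and $V_{i+1}=V_{i-1}\circ Z_i$.

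On batch $i$ the learner starts a new run of Weighted Majority with the following experts:
\begin{itemize}
\item the classifier $g$;
\item the predictor of Lemma~\ref{l:oig} for $\theta$-realizable sequences;
\item if $V_{i-1}$ is admissible, the predictors of Lemma~\ref{l:oig} for $\F(V_{i-1},B-i+1,k)$, for $k=0,\dots,L$.
\end{itemize}
Each predictor is trained on the terms of $Z_i$ seen so far. The additive cost of Weighted Majority over all batches is $O(B\ln L)=O(s)$. It remains to bound the expected mistakes of the best expert in each batch. We do so on three events that cover the probability space.

On the event $p<s/(Km)$, the expert $g$ contributes at most $s$ expected mistakes over the whole window.

On the event $\mathcal E$, put $\psi_i=\Psi_{B-i}(V_i)$ and $k_i=\psi_{i-1}-\psi_{i+1}$. Since $L>\psi_1\ge\dots\ge\psi_B\ge0$, we have $0\le k_i\le L$ and $\sum_ik_i\le2L$. Moreover,
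\[
\Psi_{B-i}(V_{i-1}\circ Z_i)\ge\psi_{i+1}=\Psi_{B-i+1}(V_{i-1})-k_i ,
\]
so $Z_i\in\F(V_{i-1},B-i+1,k_i)$. Now condition on the whole stream except for the order of the terms within $Z_i$. This fixes $g$, $A$, $V_{i-1}$, whether $\mathcal E$ occurs, and $k_i$, while the order of $Z_i$ remains uniform. By Claim~\ref{c:drop} and Lemma~\ref{l:oig}, the expert with $k=k_i$ errs on the $n$th term of $Z_i$ with probability at most $k_i/n$. It therefore makes at most $k_i\ln3$ expected mistakes on batch $i$. The event $\mathcal E$ contributes $O(L)=O(s)$ in total.

Finally, consider the event that $p\ge s/(Km)$ and $\mathcal E$ fails. Under the same conditioning, the predictor for $\theta$-realizable sequences makes $O(s)$ expected mistakes on each batch. By Claim~\ref{c:admissible}, this event contributes $O(Bs/K)=O(s)$.
\end{proof}

\section{Matching Lower Bounds}
This section proves Theorem~\ref{th:lower}. In both parts we draw $\D$ at random and bound the expected area of an arbitrary algorithm, which shows that some outcome of $\D$ is as required. Given hypothesis sets on disjoint domains, their \emph{product} consists of all functions whose restriction to each domain belongs to the corresponding set. Its VC-dimension is at most the sum of theirs. Any choice of one voting classifier on each domain is a voting classifier over the product, as one sees by multiplying the weights.

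We use the following case of~\cite[Lemma~3]{GKLMN19}.

\begin{lemma}[\cite{GKLMN19}]\label{l:rich}
For every $\gamma\in(0,1/40)$, $\delta\in(0,1)$ and integer $w\ge2$ there is a random set of
$O\big(\gamma^{-2}\ln w\cdot\ln(\gamma^{-2}\delta^{-1}\ln w)\cdot e^{O(\gamma^2w)}\big)$
hypotheses on $[w]$ such that each fixed labeling of $[w]$ is $\gamma$-realizable with probability at least $1-\delta$.
\end{lemma}

Take $w=\lceil\theta^{-2}\ln(1/\theta)\rceil$, $\gamma=2\theta$ and $\delta=2^{-w-1}$. As in~\cite{CLZ26}, a union bound gives a set $\Hs_0$ of size $\theta^{-O(1)}$ over which every $\sigma\in\Sigma:=\{-1,1\}^w$ is $2\theta$-realizable. Let $n=\lceil|\Hs_0|/\theta\rceil$. Round the weights of each voting classifier up or down to multiples of $1/n$, keeping their sum equal to $1$. This changes every margin by at most $\theta$. Hence for every $\sigma\in\Sigma$ there are $c_{\sigma,1},\dots,c_{\sigma,n}\in\Hs_0$ with
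\begin{equation}\label{eq:gadget}
\sigma(i)\cdot\frac1n\sum_{j=1}^nc_{\sigma,j}(i)\ge\theta\qquad\text{for all }i\in[w].
\end{equation}

\subsection{Proof for an Unknown Marginal}\label{sec:lowerUnknown}
Consider the domain of pairs $(v,i)$, where $v$ is a finite string over $\Sigma$ and $i\in[w]$. For an infinite string $\omega=\omega_1\omega_2\cdots$ over $\Sigma$ and $j\in[n]$, define
\[
h_{\omega,j}(v,i)=\begin{cases}c_{\omega_\ell,j}(i)&\text{if }v=\omega_1\cdots\omega_{\ell-1}\text{ for some }\ell\ge1,\\ 1&\text{otherwise.}\end{cases}
\]

\begin{claim}\label{c:vc}
The hypotheses $h_{\omega,j}$ form a set of VC-dimension $O(\ln(1/\theta))$.
\end{claim}
\begin{proof}
Suppose that $k$ points are shattered. Some hypothesis is $-1$ on all of them, so their strings are all prefixes of one infinite string $\omega^*$. Take any $h_{\omega,j}$. If none of these strings is a prefix of $\omega$, then $h_{\omega,j}$ is $1$ on all $k$ points. Otherwise let $v$ be the longest one that is. On points with longer strings, $h_{\omega,j}$ equals $1$. On points with shorter strings, it agrees with $h_{\omega^*,j}$. On points with string $v$, it is given by a member of $\Hs_0$. Therefore $2^k\le1+kn|\Hs_0|$, and the claim follows since $n|\Hs_0|=\theta^{-O(1)}$.
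\end{proof}

Let $d_0=\Theta(\ln(1/\theta))$ be an integer that bounds this VC-dimension and is at least $\ln(1/\theta)$. We choose the constant $C$ of the theorem so that $d\ge4d_0$. Let $\Hs$ be the product of $q=\lfloor d/d_0\rfloor$ copies of the construction. Its VC-dimension is at most $d$. Also $qw=\Omega(s)$ and $qw\le2s$.

Choose a uniformly random infinite string $\omega$ independently for each copy. To draw an example from $\D$, pick a uniform copy, a \emph{level} $\ell\ge1$ with probability $(w-1)w^{-\ell}$, and a uniform index $i\in[w]$. Return the point $(\omega_1\cdots\omega_{\ell-1},i)$ of that copy, with label $\omega_\ell(i)$. By~\eqref{eq:gadget}, using $\frac1n\sum_jh_{\omega,j}$ on each copy shows that $\D$ is $\theta$-realizable.

The copies, levels and indices of the examples are independent of the strings. Fix the copy, the level $\ell$ and the index $i$ of a test example. Call a training example \emph{revealing} if it lies in the same copy and either has level $\ell$ and index $i$, or has level greater than $\ell$. Each training example is revealing with probability at most $2w^{-\ell}/q$. So if $m\le qw^\ell/4$, then with probability at least $1/2$ none of $m$ examples is revealing. In that case the training set and the test point are independent of the label $\omega_\ell(i)$, and the algorithm errs with probability at least $1/2$.

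Test examples of level $\ell$ thus contribute at least $(w-1)w^{-\ell}/4$ to the expected error for every $m\le qw^\ell/4$. If $qw^\ell/4\le M$, they contribute at least $q(w-1)/16=\Omega(s)$ to the expected area. The number of such levels is $\lfloor\log_w(4M/q)\rfloor$. This is at least $1$ because $M\ge s\ge qw/2$, and hence it is at least
\[
\tfrac12\log_w(4M/q)=\Omega\left(\frac{\ln(M/d)}{\ln(1/\theta)}\right).
\]
The first part of Theorem~\ref{th:lower} follows.

\subsection{Proof for a Known Marginal}
We take the product of two hypothesis sets, each of VC-dimension at most $d/2$. The marginal $\nu$ gives probability $1/2$ to each of the two domains, and the domains are labeled independently.

The first set is the product of $\lfloor d/(2d_0)\rfloor$ copies of the construction in Section~\ref{sec:lowerUnknown}, restricted to the points with the empty string. Its domain has $u_0=\Theta(s)$ points, and all their labelings are $\theta$-realizable. Give each point probability $1/(2u_0)$ and an independent uniform label. For $m\le u_0$, each point is absent from the training set with probability at least $1/2$, so the expected error is at least $1/8$. This contributes $\Omega(\min\{M,u_0\})=\Omega(s)$ to the expected area.

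For the second set, let $d'=\lfloor d/2\rfloor-1$, $n'=\lfloor1/(2\theta)\rfloor$ and $k=d'n'$. Then $k=\Omega(d/\theta)$ and $k\le d/\theta$. The domain consists of $k$ copies of the set of finite strings over $\{-1,1\}$. For an infinite string $\omega$ over $\{-1,1\}$, let $c_\omega(v)=\omega_\ell$ if $v=\omega_1\cdots\omega_{\ell-1}$, and let $c_\omega(v)=1$ if $v$ is not a prefix of $\omega$. The hypotheses are the constant $-\mathbf 1$ and all functions that have the form $c_\omega$ on at most $d'$ copies, with a separate $\omega$ for each, and equal $1$ on the other copies.

Without the constant $-\mathbf 1$, a shattered set meets at most $d'$ copies. It also has at most one point in each copy. Indeed, if two strings of one copy can both receive $-1$, then the longer one extends the shorter one followed by the symbol $-1$. A value of $-1$ on the longer string then forces $-1$ on the shorter. Adding one function raises the VC-dimension by at most $1$, so it is at most $d'+1\le d/2$.

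Label each copy by $c_\omega$ for an independent uniform $\omega$. Split the copies into $n'$ groups of size $d'$, and let $h_l$ be the hypothesis that agrees with the labels on group $l$ and equals $1$ elsewhere. The voting classifier
\[
\theta\sum_{l=1}^{n'}h_l+\Big(\frac{1+\theta}2-n'\theta\Big)\cdot\mathbf 1+\frac{1-\theta}2\cdot(-\mathbf 1)
\]
has margin exactly $\theta$ at every point.

In every copy, let $\nu$ give probability $4^{-\ell}/k$ to each string of length $\ell-1$. These probabilities sum to $1/2$. Fix a copy and $\ell\ge1$, and let $v=\omega_1\cdots\omega_{\ell-1}$. The strings that have $v$ as a prefix have total probability $2\cdot4^{-\ell}/k$. For $m\le k4^{\ell-1}$, the training set avoids all of them with probability at least $1/2$, and the label $\omega_\ell$ of $v$ is then still uniform. Summed over the $k$ copies, the points $v$ contribute at least $4^{-\ell}/4$ to the expected error.

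Every $\ell$ with $k4^{\ell-1}\le M$ therefore contributes at least $k/16$ to the expected area. There are at least $\log_4(M/k)$ such $\ell$, and $M/k\ge\theta M/d\ge\sqrt{M/d}$ because $M\ge d/\theta^2$. The second domain thus contributes $\Omega(\frac d\theta\ln\frac Md)$, which completes the proof of Theorem~\ref{th:lower}.

\section{Bounding the Depth of a Tree from a Hint}\label{sec:hint}
We now prove Lemma~\ref{l:hint}. Define
\[
\beta_t=\E[y_t\mid W,y_1,\dots,y_{t-1}]\qquad\text{and}\qquad\xi_t=y_t-\beta_t .
\]
Thus $\xi_t$ is the part of the $t$th label that cannot be predicted from the hint and the earlier labels. We bound its correlation with $h$ from both sides.

\begin{claim}\label{c:corrLower}
$\E\sum_{t=1}^L\xi_th(x_t)\ge\theta L/2$.
\end{claim}
\begin{proof}
Measure entropy in nats. By Pinsker's inequality, a sign with mean $\beta$ has entropy at most $\ln2-\beta^2/2$. Since $y$ is uniform, the chain rule gives
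\[
\frac12\sum_{t=1}^L\E\beta_t^2\le I(y;W)\le\frac L4 .
\]
Write $\xi_t=(1-y_t\beta_t)y_t$. The factor $1-y_t\beta_t$ is non-negative, is determined by $(y,W)$, and has expectation $1-\E\beta_t^2$. Since $W$ and $h$ are independent given $y$, we have $y_t\E[h(x_t)\mid y,W]=y_tf_y(x_t)\ge\theta$. Therefore
\[
\E\sum_{t=1}^L\xi_th(x_t)\ge\theta\sum_{t=1}^L(1-\E\beta_t^2)\ge\frac{\theta L}2 .\qedhere
\]
\end{proof}

\begin{claim}\label{c:corrUpper}
$\E\sum_{t=1}^L\xi_th(x_t)\le\theta L/4+O(\sqrt{DL})$.
\end{claim}
\begin{proof}
Put $g_0=0$ and $\Delta_j=g_j-g_{j-1}$, so that $h=(h-g_J)+\sum_{j=1}^J\Delta_j$. Since $|\xi_t|\le2$ and $|h-g_J|\le2$, the term $h-g_J$ contributes at most $4\cdot2^{-J}L\le\theta L/4$.

Fix $j\in[J]$. Given $W$, there are at most $e^{2Dj}$ possibilities for $\Delta_j$. Also
\begin{equation}\label{eq:variance}
\E\sum_{t=1}^L\Delta_j(x_t)^2\le12\cdot2^{-j}L .
\end{equation}
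For $j=1$ the left-hand side equals $L$. For $j\ge2$, we have $\Delta_j^2\le4$, and $\Delta_j$ is non-zero only where $g_j$ or $g_{j-1}$ differs from $h$.

Given $W$ and $y_1,\dots,y_{t-1}$, the point $x_t$ is fixed, and $\xi_t$ has mean $0$ and lies in an interval of length $2$. Applying Hoeffding's lemma for each $t$ in turn shows that every fixed function $\Delta$ and every $\eta>0$ satisfy
\[
\E\Big[\exp\Big(\eta\sum_{t=1}^L\xi_t\Delta(x_t)-\frac{\eta^2}2\sum_{t=1}^L\Delta(x_t)^2\Big)\,\Big|\,W\Big]\le1 .
\]
Summing over the possibilities for $\Delta_j$, we see that the same expectation with the random function $\Delta_j$ in place of $\Delta$ is at most $e^{2Dj}$. Jensen's inequality and~\eqref{eq:variance} now give
\[
\E\sum_{t=1}^L\xi_t\Delta_j(x_t)\le\frac{2Dj}\eta+6\eta2^{-j}L .
\]
For the best choice of $\eta$, the right-hand side is at most $7\sqrt{j2^{-j}DL}$. The claim follows because $\sum_{j\ge1}\sqrt{j2^{-j}}$ converges.
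\end{proof}

Claims~\ref{c:corrLower} and~\ref{c:corrUpper} give $\theta L/4=O(\sqrt{DL})$. Hence $L=O(D/\theta^2)$, which proves Lemma~\ref{l:hint}.

\section{Conclusions}
An error of order $d/(\theta^2m)$ can be forced at any chosen sample size, but one distribution can force it on only an $O(1/\ln(1/\theta))$ fraction of the scales. When the marginal is known, this fraction is $O(\theta)$ and the typical error is $O(d/(\theta m))$. In both settings we determined the optimal area under the learning curve up to constant factors for $d=\Omega(\ln(1/\theta))$.

Our learners search over trees and need to know the hypothesis set. We do not know whether the same bounds can be reached by an efficient boosting algorithm that only calls a weak learner, or whether the learner in Theorem~\ref{th:unknown} can be made to output voting classifiers. It would also be interesting to know how the optimal area moves between our two bounds as the amount of unlabeled data grows.

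\begin{thebibliography}{99}
\bibitem{AGHM21} N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran. Boosting simple learners. In \emph{STOC}, 2021.
\bibitem{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem{AL98} A.~Antos and G.~Lugosi. Strong minimax lower bounds for learning. \emph{Machine Learning}, 30, 1998.
\bibitem{BKM97} S.~Ben-David, E.~Kushilevitz, and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29, 1997.
\bibitem{BHMST23} O.~Bousquet, S.~Hanneke, S.~Moran, J.~Shafer, and I.~Tolstikhin. Fine-grained distribution-dependent learning curves. In \emph{COLT}, 2023.
\bibitem{BHMHY21} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. In \emph{STOC}, 2021.
\bibitem{CS11} N.~Cesa-Bianchi and O.~Shamir. Efficient online learning via randomized rounding. In \emph{NIPS}, 2011.
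\bibitem{CLZ26} A.~da Cunha, K.~G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
\bibitem{FS97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.
\bibitem{GS25} U.~Ghai and K.~Singh. Sample-optimal agnostic boosting with unlabeled data. arXiv:2503.04706, 2025.
\bibitem{GKL20} A.~Gr{\o}nlund, L.~Kamma, and K.~G. Larsen. Margins are insufficient for explaining gradient boosting. In \emph{NeurIPS}, 2020.
\bibitem{GKLMN19} A.~Gr{\o}nlund, L.~Kamma, K.~G. Larsen, A.~Mathiasen, and J.~Nelson. Margin-based generalization lower bounds for boosted classifiers. In \emph{NeurIPS}, 2019. Full version: arXiv:1909.12518.
\bibitem{HMS23} S.~Hanneke, S.~Moran, and J.~Shafer. A trichotomy for transductive online learning. In \emph{NeurIPS}, 2023.
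\bibitem{HLW94} D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.
\bibitem{HW87} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.
\bibitem{Hog26} M.~M. H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
\bibitem{HL25} M.~M. H{\o}gsgaard and K.~G. Larsen. Improved margin generalization bounds for voting classifiers. In \emph{COLT}, 2025.
\bibitem{LR22} K.~G. Larsen and M.~Ritzert. Optimal weak to strong learning. In \emph{NeurIPS}, 2022.
\bibitem{LS25} K.~G. Larsen and N.~Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.
\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
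\bibitem{LW94} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.
\bibitem{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NIPS}, 2012.
\bibitem{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.
\bibitem{SFBL98} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26, 1998.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
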